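# Sharp regret rates for selecting the noise level of a Born machine along worst-case training trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual noise of a quantum circuit Born machine can be tuned during training by comparing error-mitigation levels on held-out data. Ngo et al. proved that their controller does so with regret $\widetilde O(T^{2/3}+T/\sqrt v)$, given $T$ steps, $\Theta(T)$ circuit executions and $v$ validation samples. Here we determine the optimal expected regret for black-box circuits and worst-case trajectories that obey their step-size condition. We fix the mitigation cost and the bound on the drift of the loss, and take the worst case over circuit sizes. The first term is then $\Theta(T^{2/3})$ for controllers that ignore the parameter values, $\Theta(T^{5/8})$ for those that use them but probe only the current circuit, and $\Theta(T^{1/2})$ for those that may probe other parameters. The exponent $5/8$ occurs exactly when there are at least of order $T^{1/4}$ parameters. The lower bounds use circuits whose noise sits on the output wire, while the upper bounds need no white-noise approximation. The validation term $T/\sqrt v$ is also optimal, but falls to $T/v$ if noise levels may be mixed.

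## 1 Introduction

A quantum circuit Born machine learns a distribution by adjusting a parameterized circuit, usually under the maximum mean discrepancy (MMD) [1,2]. Hardware noise changes the distribution that the circuit represents. Probabilistic error reduction (PER) removes a chosen part of this noise at the price of a larger variance [3]. Ngo et al. [4] proposed to treat the remaining noise as a regularizer. Their controller, GENIE, periodically probes several noise levels and keeps the one with the best validation score until the next comparison.

The regret bound of GENIE grows as $T^{2/3}$, the familiar rate for tracking rewards that drift within a variation budget [5]. A Born machine offers more than a drifting reward, however. The drift is caused by parameters that the controller can read, and the circuit can be run at parameters that training never visits. Other adaptive mitigation schemes analyse a linear contextual bandit [6] or measure regret empirically [7], and kernel surrogates have been used to save shots in variational optimization [8]. We know of no lower bound for the selection problem. Two questions are therefore open: (i) is the $T^{2/3}$ rate necessary, and (ii) how much is gained by reading the parameters, or by changing them?

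We answer both up to constant factors. Our contributions are as follows.

- **Lower bounds.** The rate $T^{2/3}$ is optimal for every controller that, like GENIE, does not read the parameters. Reading them cannot beat $T^{5/8}$ on sufficiently large circuits, and no black-box controller beats $T^{1/2}$.
- **Matching controllers.** Each bound is attained, including its dependence on the budget, the step sizes and the mitigation cost. The dependence on the PER normalization improves from its fourth power to its square.
- **Validation floor.** The average regret $v^{-1/2}$ is unavoidable when a single level must be chosen. Mixing levels across shots reduces it to $v^{-1}$.

The main new result is the exponent $5/8$. The $T^{2/3}$ lower bound adapts the construction of Besbes, Gur and Zeevi [5], and the gain from mixing is an instance of the known advantage of convex classes under squared loss [9].

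## 2 Results

### 2.1 Preliminaries

**Circuits and noise levels.** We use the setting of ref. [4]. Each of $d$ parameters enters once, through a Pauli rotation $e^{-i\theta_kP_k/2}$. All other operations, including the final measurement, are independent of $\theta$, and ancillas are allowed. Noisy location $k$ has a known Pauli channel with error rate $\epsilon_k<1/2$. A residual profile $\mathbf r$ lowers this rate to $r_k$ and keeps the relative weights of the three errors.

There are $J$ candidate profiles. We assume that the first is coordinatewise smallest, which holds for the capped profiles $r_k=\min\{\epsilon_k,\text{cap}\}$ of ref. [4]. We write $\Gamma$ for its PER normalization.

**Scores and regret.** The kernel $\kappa$ takes values in $[0,1]$ and satisfies $\kappa(x,x)=1$. Let $\mu_j(\theta)$ be the kernel mean embedding of the output under candidate $j$, and let $\mu_p$ be that of the target $p$. The score and the regret are

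$$
\Psi_t(j)=\|\mu_j(\theta_t)-\mu_p\|^2+c_{tj},\qquad 
\mathrm{Reg}_T=\sum_{t=0}^{T-1}\Big[\Psi_t(j_t)-\min_j\Psi_t(j)\Big].
$$

Here $j_t$ is the controller's choice, and the $c_{tj}$ are known penalties, such as the budget lookahead of GENIE. The only condition on training is the one used in ref. [4].

**Assumption 1 (Controlled updates).** For all $t$, $\|\theta_{t+1}-\theta_t\|_2\le h/(t+1)$.

**Controllers.** A controller knows $d$, $h$, $T$, the kernel and the noise model. It has $v$ independent samples from $p$ and at most $B$ probes. A probe is one circuit execution, with Pauli corrections of the controller's choice at the noisy locations. The fixed gates are a black box, since otherwise classical simulation could replace every probe. We distinguish three kinds of access.

- A *blind* controller probes at the current $\theta_t$ and is not shown the parameter values. GENIE is blind.
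- An *on-path* controller probes at the current $\theta_t$ and sees $\theta_0,\dots,\theta_t$.
- A *free* controller sees $\theta_0,\dots,\theta_t$ and may probe at any parameters.

Our bounds depend on the two quantities

$$
V:=h\sqrt d,\qquad \zeta:=\frac{\Gamma^2V}{B}.
$$

Up to a constant, $V$ is the bound $L_Rh$ on the drift of the loss in ref. [4]. Balancing the comparison interval in Theorem 3 of that paper gives $\widetilde O\big(T(J\Gamma^2\zeta)^{1/3}+T/\sqrt v\big)$, apart from its penalty term. Below, $c$ and $C$ denote positive universal constants, and $C_\nu$ depends only on $\nu$.

### 2.2 Access to the parameters sets three lower bounds

Two candidates suffice for all the lower bounds.

**Theorem 1 (Lower bounds).** *Let $d\ge2$, $1\le V\le d$, $\Gamma\ge2$, $\zeta\le1$ and $T\ge12V\zeta^{-1/3}$. Let the candidates be full mitigation and no mitigation, with constant penalties satisfying $0\le c_{t1}-c_{t2}\le1/16$. There are a kernel and a noise model of normalization $\Gamma$ with the following property. For every controller, some circuit, target and trajectory obeying Assumption 1 give*

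$$
\mathbb E\,\mathrm{Reg}_T\ge cT\big(\zeta^{a}+v^{-1/2}\big),
$$

*where*

1. *$a=1/3$ if the controller is blind;*
2. *$a=3/8$ if it is on-path and $d\ge6\zeta^{-1/4}$;*
3. *$a=1/2$ if it is free.*

Some restriction on the penalties is needed, because a large penalty settles the comparison without any probes. The hard circuits have one output bit and bit-flip noise on its wire. Their output noise is exactly white, so the difficulty does not come from a failure of the white-noise approximation. Part 1 shows that no comparison schedule improves the exponent of GENIE. Part 3 also covers controllers that reuse training executions, if these are counted in $B$.

### 2.3 Each lower bound is attained

In the upper bounds, each update may depend arbitrarily on the data, the earlier probes and the earlier choices.

**Theorem 2 (Upper bounds).** *Let Assumption 1 hold, let $V\ge1$, and let $B=bT$ with $b$ a positive even integer. For arbitrary known penalties, there are controllers with*

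$$
\mathbb E\,\mathrm{Reg}_T\le T\mathcal E+\frac{3T}{\sqrt v},
$$

*where*

1. *$\mathcal E=C\sqrt{\log 2J}\;\zeta^{1/3}$ for a blind controller;*
2. *$\mathcal E=C\sqrt J\,\zeta^{3/8}$ for an on-path controller, and more generally, for each integer $\nu\ge1$,*
$$
\mathcal E=C_\nu\sqrt J\;d^{\frac{\nu(\nu-1)}{4\nu+4}}\;\zeta^{\frac{2\nu+1}{4\nu+4}};
$$
3. *$\mathcal E=C\sqrt{\log 2J}\;\zeta^{1/2}$ for a free controller.*

The exponent $3/8$ has a geometric origin. Consider a stretch of training on which the loss can drift by order one. Against a blind controller, the trajectory can make $k$ excursions in one direction, each hiding a sign of size $1/k$. An on-path controller would learn that direction once, so the excursions must now use $k$ orthogonal directions. These share a single gradient of bounded norm, and each sign shrinks to size $k^{-3/2}$. Resolving all $k$ signs takes about $\Gamma^2k^4$ probes. The budget per stretch is $B/V$, which gives $k\approx\zeta^{-1/4}$ and an error $\zeta^{3/8}$.

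The size condition in Theorem 1 is necessary up to a constant. For $\nu=2$, Theorem 2 gives an error of order $\zeta^{3/8}(d\zeta^{1/4})^{1/6}$, which is $o(\zeta^{3/8})$ whenever $d=o(\zeta^{-1/4})$. Substituting $\zeta=\Theta(1/T)$ in the two theorems gives the rates under a linear budget.

**Corollary 1 (Linear budget).** *Fix $V\ge1$, $\Gamma\ge2$, an even $b$, and two candidates with penalties as in Theorem 1. Let $B=bT$. As $T\to\infty$, the minimax expected regret is $\Theta(T/\sqrt v)$ plus the following term.*

| Controller | Worst case over $d$ | Fixed $d\ge\max\{2,V\}$ |
|---|---|---|
| Blind | $\Theta(T^{2/3})$ | $\Theta(T^{2/3})$ |
| On-path | $\Theta(T^{5/8})$ | $T^{1/2+o(1)}$ |
| Free | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ |

### 2.4 Mixing noise levels lowers the validation floor

A controller can also draw the level afresh for every shot, from a distribution $\pi$ on the candidates. The resulting model has embedding $\sum_j\pi_j\mu_j$, and its PER weights are still bounded by $\Gamma$. We charge it the penalty $\sum_j\pi_jc_{tj}$. We measure its regret against the best mixture, which scores at least as well as the best candidate.

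**Theorem 3 (Mixtures).** *For controllers that choose mixtures, each bound of Theorem 2 holds in the form*

$$
\mathbb E\,\mathrm{Reg}_T\le2T\mathcal E+\frac{4T}{v}.
$$

*In the setting of Theorem 1, every such controller has expected regret at least $cT/v$ on some instance.*

## 3 Discussion

For fixed circuits and a linear budget, the guarantee $\widetilde O(T^{2/3}+T/\sqrt v)$ of ref. [4] improves in expectation to $O(\sqrt T+T/\sqrt v)$, and no further while a single level is chosen. Any improvement of the first exponent requires the controller to use the parameters. On large circuits, reading them gives only part of the gain, and the rest requires probes away from the trajectory.

The results have three limitations. First, the hard trajectories obey Assumption 1 but are not generated by gradient descent, so a particular optimizer may admit better blind or on-path rates. Second, the hard circuits have noiseless gates away from the output wire. Third, for growing $d\ll\zeta^{-1/4}$ we do not determine the on-path rate, and we do not claim that the bounds with $\nu\ge2$ are tight. As in ref. [4], the regret compares levels at the same parameters and does not bound the final loss of a training run.

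## 4 Methods

This section describes the controllers and the hard instances and states the lemmas behind them. The Supplementary Notes contain the complete proofs.

### 4.1 From selection to tracking

All three controllers estimate the embeddings $\mu_j(\theta_t)$ directly.

**Lemma 1 (Probes and derivatives).** *One probe at $\theta$ gives random vectors $Z_1,\dots,Z_J$ with $\mathbb EZ_j=\mu_j(\theta)$ and $\|Z_j\|\le\Gamma$. Moreover,*

$$
\partial_k\mu_j(\theta)=\tfrac12\big[\mu_j(\theta+\tfrac\pi2e_k)-\mu_j(\theta-\tfrac\pi2e_k)\big],\tag{1}
$$

*and every partial derivative of $\mu_j$, of any order, has norm at most one.*

The first statement uses the fact that the PER representations are rescalings of a single one [3]. Equation (1) is the parameter-shift rule [10].

Given estimates $\hat\mu_{tj}$, the controller projects them onto the unit ball, which cannot increase their error. It then minimizes the score with these estimates in place of $\mu_j(\theta_t)$ and the validation mean $\hat\mu_p$ in place of $\mu_p$.

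**Lemma 2 (Reduction).** *Let $\delta_t=\max_j\|\hat\mu_{tj}-\mu_j(\theta_t)\|$ and $\xi=\hat\mu_p-\mu_p$. The regret at step $t$ is at most $8\delta_t+3\|\xi\|$ for a single level, and at most $16\delta_t+4\|\xi\|^2$ for mixtures.*

### 4.2 The three controllers

We divide time into epochs. An epoch that starts at step $s$ has $S=\lceil(s+1)/V\rceil$ steps and uses $M=bS$ probes. We put $z=\Gamma^2/M$. Consecutive parameters within an epoch satisfy

$$
\|\theta_{t+1}-\theta_t\|_1\le\sqrt d\,\|\theta_{t+1}-\theta_t\|_2\le\frac1{S-1}.\tag{2}
$$

Each controller restarts in every epoch. We suppress the index $j$.

**Blind.** Average the probes from the last $w=\lceil Sz^{1/3}\rceil$ steps of the epoch, or from all its steps so far if there are fewer. If $z>1$, use the estimate zero.

**On-path.** Apply the Vovk–Azoury–Warmuth forecaster [11,12] with the features

$$
x(u)=\bigoplus_{l\ge0}\frac{u^{\otimes l}}{\sqrt{l!}},\qquad u=\sqrt d\,(\theta-\theta_s),
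$$

whose inner products are $e^{\langle u,u'\rangle}$. Let $x_i$ and $y_i$ be the feature vector and the outcome $Z$ of probe $i$ in the epoch. The forecast for that probe is

$$
\hat y_i=\sum_{l<i}y_l\langle x_l,A_i^{-1}x_i\rangle,\qquad A_i=\omega I+\sum_{l\le i}x_lx_l^{\top},
$$

with $\omega=\Gamma^2\big(d^{\nu(\nu-1)}/z\big)^{1/(2\nu+2)}$. The estimate at a step is the average of its $b$ forecasts. The analysis rests on the following spectral bound, which does not depend on $d$ when $\nu=1$.

**Lemma 3 (Spectrum along a curve).** *Let $u_1,\dots,u_M$ lie on a curve in $\mathbb R^d$ that starts at the origin and has length at most one. For every integer $\nu\ge1$, the eigenvalues $g_1\ge g_2\ge\cdots$ of the matrix $G=(e^{\langle u_i,u_l\rangle})$ satisfy*

$$
g_i\le C_\nu M\,d^{\nu(\nu-1)}\,i^{-2\nu-1}.
$$

**Free.** Let $a=\theta_t-\theta_{t-1}$. Draw $U$ uniformly from $[0,1]$, a uniform sign $\sigma$, and a coordinate $k$ with probability $|a_k|/\|a\|_1$. Probe at $\theta_{t-1}+Ua+\sigma\frac\pi2e_k$ and record

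$$
\|a\|_1\operatorname{sgn}(a_k)\,\sigma Z,
$$

or record zero if $a=0$. By equation (1), this is unbiased for $\mu(\theta_t)-\mu(\theta_{t-1})$, and its norm is at most $\Gamma\|a\|_1$.

At step $i$ of the epoch, let $D_i$ be the average of $b/2$ such records, with $D_1=0$. Let $Y_i$ be the average of $b/2$ probes at the current parameters. Set $\hat\mu_1=Y_1$ and

$$
\hat\mu_i=\Big(1-\frac1i\Big)(\hat\mu_{i-1}+D_i)+\frac1iY_i .
$$

This recursion is borrowed from variance-reduced optimization [13], and random sampling of parameter-shift terms appears in ref. [14].

**Lemma 4 (Error in an epoch).** *The average of $\mathbb E\delta_t$ over an epoch is at most*

- *$C\sqrt{\log2J}\,z^{1/3}$ for the blind controller;*
- *$C_\nu\sqrt J\,d^{\nu(\nu-1)/(4\nu+4)}z^{(2\nu+1)/(4\nu+4)}$ for the on-path controller;*
- *$C\sqrt{\log2J}\,z^{1/2}$ for the free controller.*

### 4.3 Hard instances

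**Output stage.** The output is one bit with values $\pm1$, and $\kappa(x,y)=\mathbf 1[x=y]$. Bits with means $m$ and $m'$ have squared MMD $(m-m')^2/2$. The only noise consists of bit flips at the end of the output wire, with $\prod_k(1-2\epsilon_k)=1/\Gamma$. Full mitigation then has normalization $\Gamma$. If the noiseless mean is $m$, every probe returns a bit of mean $\pm m/\Gamma$, where the sign is determined by the inserted corrections.

Let the target be the constant $+1$. Full mitigation lowers the loss by

$$
H(m)=\tfrac12\big[(1-m/\Gamma)^2-(1-m)^2\big],\qquad H'(m)=(1-\Gamma^{-1})\big(1-m(1+\Gamma^{-1})\big).
$$

Since $\Gamma\ge2$, we have $H'\ge1/8$ for $m\le1/2$, as well as $H(0)=0$ and $H(1/4)\ge1/16$. Hence some $m_0\in[0,1/4]$ satisfies $H(m_0)=c_{t1}-c_{t2}$.

The circuits below produce a bit of mean $f(\theta)$. Before the noise acts, we keep this bit with probability $1/4$ and otherwise replace it by an independent bit of mean $4m_0/3$. Then $m=m_0+f/4$. The sign of $f$ determines the better candidate, and the wrong choice costs at least $|f|/32$.

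**Phase register.** Prepare $(|x\rangle+|\bar x\rangle)/\sqrt2$, where $\bar x$ is the complement of the string $x$, and apply one $Z$ rotation to each qubit. Measuring $Y$ in the span of $|x\rangle$ and $|\bar x\rangle$ gives a bit of mean $\sin\big(\sum_k(-1)^{x_k}\theta_k\big)$.

**Clock register.** This is standard phase estimation. Let $D=\lfloor d/2\rfloor$. Prepare $(D+1)^{-1/2}\sum_{l=0}^D|1^l0^{D-l}\rangle$, apply one $Z$ rotation to each qubit, and measure in the Fourier basis of these $D+1$ states. If every angle equals $2\pi q/(D+1)$, the reading is $q$ with certainty.

We use $Q=\lceil V/20\rceil$ consecutive positions. Since $1\le V\le d$, we have $V/20\le Q\le\min\{V,D+1\}$. Neighbouring positions are at distance $2\pi\sqrt D/(D+1)\le9/\sqrt d$. Assumption 1 always allows steps of length $h/T$, so one move takes at most $\lceil9T/V\rceil\le10T/V$ steps. All $Q-1$ moves together take at most $T/2$ steps.

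The final ingredient is a form of Assouad's lemma [15] for adaptive probes.

**Lemma 5 (Hidden signs).** *Consider instances with this output stage, indexed by $\sigma\in\{\pm1\}^K$. Suppose that:*

1. *There are $K$ disjoint sets of $\tau$ steps, and $f(\theta_t)=\sigma_i\Delta$ on the $i$th set.*
2. *Given the past and any side information, each probe has $f=\sigma_i\Delta'$, for an index $i$ and a number $\Delta'\in[0,\Delta]$ determined by them. The conditional law of the side information does not depend on $\sigma$.*
3. *$2V\Delta^2\le K\zeta$.*

*Then every controller has $\mathbb E\,\mathrm{Reg}_T\ge K\tau\Delta/128$ for some $\sigma$.*

## Supplementary Information

### Supplementary Note 1. Probes and the reduction to tracking

**Proof of Lemma 1.** Let $\mathcal N$ be the channel at a noisy location, with error rate $\epsilon$. The residual channel is $(r/\epsilon)\mathcal N+(1-r/\epsilon)\,\mathrm{id}$, so the PER correction is

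$$
\mathrm{id}+(1-r/\epsilon)(\mathcal N^{-1}-\mathrm{id}).
$$

Expand it in Pauli conjugations. The Pauli eigenvalues of $\mathcal N$ lie in $(0,1]$. The identity coefficient of $\mathcal N^{-1}$ is the average of their inverses, so it is at least one. Every coefficient of the correction therefore has an absolute value that is nonincreasing in $r$.

Let $\eta_j(P)$ be the product coefficient of the correction pattern $P$ for candidate $j$. Then $|\eta_j(P)|\le|\eta_1(P)|$. Draw $P$ with probability $|\eta_1(P)|/\Gamma$, observe the output $X$, and set

$$
Z_j=\Gamma\,\frac{\eta_j(P)}{|\eta_1(P)|}\,\kappa(X,\cdot).
$$

This vector has mean $\mu_j(\theta)$ and norm at most $\Gamma$.

In each parameter, $\mu_j$ is a trigonometric polynomial of degree at most one, which gives equation (1). Iterating equation (1) and using $\|\mu_j\|\le1$ bounds all partial derivatives. ∎

**Proof of Lemma 2.** Let $\mu$ and $\mu^*$ be the true embeddings of the chosen and the optimal candidate or mixture, and let $R$ be the difference of their scores. All embeddings and estimates lie in the unit ball. Replacing a model embedding by its estimate therefore changes its squared distance to $\hat\mu_p$ by at most $4\delta_t$. The choice minimizes the estimated score, so

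$$
R\le8\delta_t+2\langle\xi,\mu-\mu^*\rangle .
$$

Since $\kappa\ge0$, we have $\|\mu-\mu^*\|\le\sqrt2$, which gives the first claim. For mixtures, first-order optimality on the simplex gives $R\ge\|\mu-\mu^*\|^2$. Hence

$$
R\le8\delta_t+2\|\xi\|\sqrt R\le8\delta_t+2\|\xi\|^2+R/2,
$$

which gives the second. ∎

### Supplementary Note 2. Proofs of the upper bounds

**Proof of Lemma 3.** Parameterize the curve on $[0,1]$ with speed at most one. It stays in the unit ball. There, the multilinear operator norm of the $l$th derivative of $x$ satisfies

$$
\|\nabla^lx\|^2\le\sum_{n\ge0}\frac{(n+1)^{2l}}{n!},
$$

independently of $d$.

Fix an integer $k\ge1$. For each $l\in\{0,\dots,\nu-1\}$ with $d^l\le k$, divide $[0,1]$ into $\lfloor k/d^l\rfloor$ equal intervals. At each midpoint, collect the $d^l$ partial derivatives of $x$ of order $l$. This gives at most $\nu k$ vectors. Let $\Pi$ project onto their orthogonal complement, and let $E_l$ be the supremum of $\|\Pi\nabla^lx\|$ along the curve.

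The tensor $\Pi\nabla^lx$ vanishes at the midpoints of level $l$, and every point of $[0,1]$ is within $d^l/k$ of one of them. Thus

$$
E_l\le\frac{d^l}{k}\,E_{l+1}.
$$

Apply this from $l=0$ until $l=\nu$ or $d^l>k$. In the second case, all the remaining factors $d^l/k$ exceed one. In both cases,

$$
E_0\le C_\nu\prod_{l<\nu}\frac{d^l}{k}=C_\nu\,d^{\nu(\nu-1)/2}k^{-\nu}.
$$

The nonzero eigenvalues of $G$ are those of $\sum_ix(u_i)x(u_i)^\top$. The variational principle gives

$$
\sum_{i>\nu k}g_i\le\sum_{i=1}^M\|\Pi x(u_i)\|^2\le C_\nu Md^{\nu(\nu-1)}k^{-2\nu}.
$$

We pass from tail sums to single eigenvalues in the classical way for positive definite kernels [16]. For $i\ge2\nu$, take $k=\lfloor i/(2\nu)\rfloor\ge i/(4\nu)$. The tail contains at least $i/2$ terms that are at least $g_i$, which proves the claim. For $i<2\nu$, use $g_i\le\operatorname{Tr}G\le eM$. ∎

**Proof of Lemma 4.** We use Pinelis' inequality [17, Theorem 3.5]. If a Hilbert-space martingale $W$ starts at zero and has increments bounded by constants $\beta_l$, and $\beta^2=\sum_l\beta_l^2$, then $\Pr(\|W\|\ge y)\le2e^{-y^2/(2\beta^2)}$. For $J$ such martingales, a union bound and integration give

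$$
\mathbb E\max_j\|W_j\|\le\beta\ell_J,\qquad \ell_J:=\sqrt{2+2\log 2J}.\tag{S1}
$$

The parameters of each step are fixed before its probes are drawn. Centered probe outcomes are therefore martingale differences, also for adaptive trajectories.

*Blind controller.* If $z>1$, the error is at most $1\le z^{1/3}$. Otherwise $w\le S$. By Lemma 1 and equation (2), the embeddings in the window differ from the current one by at most $2(w-1)/S\le2z^{1/3}$. At step $i$, equation (S1) bounds the expected random error by $2\ell_J\Gamma/\sqrt{b\min\{i,w\}}$. Since

$$
\sum_{i\le S}\min\{i,w\}^{-1/2}\le2\sqrt w+\frac S{\sqrt w}\le\frac{3S}{\sqrt w},
$$

its average over the epoch is at most $6\ell_J\Gamma/\sqrt{bw}\le6\ell_Jz^{1/3}$.

*Free controller.* Let $\mu_i$ be the true embedding at step $i$. Unrolling the recursion gives

$$
i(\hat\mu_i-\mu_i)=\sum_{l=1}^i(Y_l-\mu_l)+\sum_{l=2}^i(l-1)\big[D_l-(\mu_l-\mu_{l-1})\big].
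$$

By equation (2), each increment record has norm at most $\Gamma$ after multiplication by $l-1$. The right side is thus a martingale with at most $ib$ increments, each of norm at most $4\Gamma/b$. Equation (S1) bounds the expected error at step $i$ by $4\ell_J\Gamma/\sqrt{ib}$. The average over the epoch is at most $8\ell_J\sqrt z$.

*On-path controller.* The Taylor series at $\theta_s$ gives $\mu(\theta)=Fx(u)$, where the $l$th block of $F$ is $\nabla^l\mu(\theta_s)/\sqrt{d^l\,l!}$. The derivative tensor has $d^l$ entries of norm at most one, so $\|F\|_{\mathrm{HS}}^2\le e$.

We recall the analysis of the forecaster [11,12], here with vector outcomes. Put $N_i=\sum_{l\le i}y_lx_l^\top$ and $s_i=\langle x_i,A_i^{-1}x_i\rangle$, and let

$$
\Lambda_i=\min_{F'}\Big\{\omega\|F'\|_{\mathrm{HS}}^2+\sum_{l\le i}\|F'x_l-y_l\|^2\Big\}=\sum_{l\le i}\|y_l\|^2-\operatorname{Tr}\big(N_iA_i^{-1}N_i^\top\big).
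$$

The Sherman–Morrison formula gives $A_{i-1}^{-1}\succeq A_i^{-1}+A_i^{-1}x_ix_i^\top A_i^{-1}$. Expanding $N_i=N_{i-1}+y_ix_i^\top$ then yields

$$
\Lambda_i-\Lambda_{i-1}\ge\|y_i-\hat y_i\|^2-s_i\|y_i\|^2 .
$$

Also $1-s_i=\det(A_{i-1}/\omega)/\det(A_i/\omega)$, so $\sum_is_i\le\log\det(I+G/\omega)$. Summing over $i$ and taking $F'=F$ in $\Lambda_M$, we obtain

$$
\sum_{i=1}^M\big(\|y_i-\hat y_i\|^2-\|y_i-Fx_i\|^2\big)\le e\omega+\Gamma^2\log\det(I+G/\omega).\tag{S2}
$$

By equation (2), Lemma 3 applies to every realized trajectory. With $L=C_\nu Md^{\nu(\nu-1)}/\omega$, it gives

$$
\log\det(I+G/\omega)\le\int_0^\infty\log\big(1+Ly^{-2\nu-1}\big)\,dy\le C_\nu L^{1/(2\nu+1)}\le C_\nu\frac{\omega}{\Gamma^2},
$$

where the last step uses the choice of $\omega$.

The conditional expectation of the $i$th term in equation (S2) is $\|\hat y_i-Fx_i\|^2$. The mean squared forecast error is therefore at most

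$$
C_\nu\frac\omega M=C_\nu\,d^{\frac{\nu(\nu-1)}{2\nu+2}}\,z^{\frac{2\nu+1}{2\nu+2}} .
$$

By convexity, the same bound holds after averaging the forecasts within each step. Summing over the $J$ candidates and applying the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 2 and of the upper bound in Theorem 3.** For the analysis, complete the last epoch with constant parameters. Because $V\ge1$, it ends before step $2T$. A step $t$ in an epoch of length $S$ satisfies $t+1\le s+S\le2VS$. For $0<a\le1/2$, it follows that

$$
\sum_{\text{epochs}}Sz^a\le\sum_{t=0}^{2T-1}\Big(\frac{2V\Gamma^2}{b(t+1)}\Big)^a\le4T\zeta^a .
$$

Combine this with Lemmas 2 and 4 and with $\mathbb E\|\xi\|^2=(1-\|\mu_p\|^2)/v\le1/v$. ∎

### Supplementary Note 3. Proofs of the lower bounds

**Proof of Lemma 5.** The relative entropy between bits of means $m$ and $m'$ is at most their $\chi^2$ divergence,

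$$
\frac{(m-m')^2}{1-m'^2}.\tag{S3}
$$

Flipping $\sigma_i$ affects only the probes with index $i$. Their means have absolute value at most $1/4$ and change by at most $\Delta/(2\Gamma)$. Each such probe therefore contributes at most $\Delta^2/\Gamma^2$.

Let $\mathbb P_\sigma$ be the law of the transcript, and let $\sigma^i$ be $\sigma$ with its $i$th sign flipped. The chain rule and condition 3 give

$$
\sum_{i=1}^K\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\frac{B\Delta^2}{\Gamma^2}=\frac{V\Delta^2}{\zeta}\le\frac K2 .
$$

By the Pinsker and Jensen inequalities, the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^i}$ is at most $1/2$ on average over $i$. For uniform $\sigma$, the controller thus errs on at least a quarter of the $K\tau$ designated steps in expectation. Each error costs at least $\Delta/32$. ∎

**Proof of Theorem 1.** An *excursion* moves a sum of angles linearly from zero to a value $\pm\varphi$ in $\tau$ steps, holds it for $\tau$ steps, and returns it in $\tau$ steps. The angles in the sum move equally. Unused parameters act on idle ancillas, and the trajectory stays constant once its schedule ends. We keep every step below $h/T$ in length.

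*Blind controllers.* Use a phase register on all $d$ parameters, so that $f(\theta)=\sin\sum_k\theta_k$. Set

$$
K=\lceil V\zeta^{-1/3}\rceil,\qquad \tau=\Big\lfloor\frac T{3K}\Big\rfloor,\qquad \varphi=\frac V{6K},\qquad \Delta=\sin\varphi .
$$

We have $K\le2V\zeta^{-1/3}\le T/6$, so $\tau\ge T/(6K)$. The trajectory makes $K$ excursions, the $i$th to $\sigma_i\varphi$. Each step has length at most $\varphi/(\tau\sqrt d)\le h/T$.

The controller does not see the trajectory, so conditions 1 and 2 of Lemma 5 hold. Condition 3 follows from $K^3\zeta\ge V^3$. Since $\Delta\ge\varphi/2\ge\zeta^{1/3}/24$, the regret is at least $cT\zeta^{1/3}$.

*On-path controllers.* Let $k=\lceil\zeta^{-1/4}\rceil$, so that $k\le2\zeta^{-1/4}\le d/3\le D$. Use $D$ parameters for the clock. Form a phase register from $k$ blocks of other parameters, each of size $n=\lfloor D/k\rfloor\ge d/(6k)$. Let $\varphi_i$ be the sum of the angles in block $i$.

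There are $K=Qk$ hidden signs $\sigma_{q,i}$. After the clock reading $q$, the circuit prepares the phase register with the string $x$ that has $(-1)^{x_l}=\sigma_{q,i}$ on block $i$. The resulting bit has mean

$$
\sin\Big(\sum_{i=1}^k\sigma_{q,i}\,\varphi_i\Big).
$$

For readings outside the $Q$ positions in use, all signs are $+1$. Each parameter still enters through one rotation. Set

$$
\tau=\Big\lfloor\frac T{6K}\Big\rfloor,\qquad \varphi=\frac1{30k^{3/2}},\qquad \Delta=\sin\varphi .
$$

We have $K\le2V\zeta^{-1/4}\le T/6$, so $\tau\ge T/(12K)$.

The trajectory visits the $Q$ clock positions in order. At each one, it makes an excursion to $+\varphi$ in every block in turn. The excursions take at most $T/2$ steps, as do the clock moves. An excursion step has length at most

$$
\frac{\varphi}{\tau\sqrt n}\le\frac{12\sqrt6}{30}\cdot\frac{Q}{T\sqrt d}\le\frac hT .
$$

This trajectory does not depend on $\sigma$, so showing it to the controller reveals nothing. While the clock moves, all $\varphi_i$ vanish and $f=0$. During excursion $(q,i)$, the reading is certainly $q$ and $f=\sigma_{q,i}\sin\varphi_i$. Conditions 1 and 2 of Lemma 5 follow. Condition 3 holds because $k^4\zeta\ge1$ gives

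$$
2V\Delta^2\le\frac{V}{450k^3}\le\frac{Vk\zeta}{20}\le K\zeta .
$$

Since $K\tau\ge T/12$ and $\Delta\ge c\,\zeta^{3/8}$, the regret is at least $cT\zeta^{3/8}$.

*Free controllers.* Use only the clock, with $K=Q$ and $\Delta=\sqrt\zeta/7$. After the reading $q$, produce a bit of mean $\sigma_q\Delta$, or an unbiased bit if $q$ is not in use. The trajectory stays at each position for $\tau=\lfloor T/(2Q)\rfloor\ge T/(4Q)$ steps.

Give the reading of every probe to the controller as side information. At any parameters its law is independent of $\sigma$, so condition 2 holds for arbitrary probes. Condition 3 follows from $2/49\le1/20$. The regret is at least $cT\zeta^{1/2}$.

*Validation term.* Take a constant trajectory and a circuit whose output has noiseless mean $1/2$. The candidate means $1/(2\Gamma)$ and $1/2$ bound an interval of length $\ell\ge1/4$ and midpoint $\bar m\le3/8$. If the target has mean $m_p$, a candidate or mixture of mean $m$ has score

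$$
\tfrac12(m-m_*)^2+\text{constant},\qquad m_*=m_p-\frac{c_{t1}-c_{t2}}{\ell}.
$$

Choose two targets with $m_*=\bar m\pm\beta$, where $\beta=1/(8\sqrt v)$. Both values of $m_*$ lie in the interval, and both targets have $0\le m_p\le3/4$.

The probes carry no information about the target. By equation (S3), the two validation samples have relative entropy at most $1/7$, and hence total variation distance below $1/2$. At every step, the choice therefore fails to lie on the side of $\bar m$ that contains $m_*$ with probability at least $1/4$, averaged over the two targets. For a single level, this failure costs $\ell\beta\ge\beta/4$. The regret is thus at least $cT/\sqrt v$.

The larger of the probe bound and the validation bound is at least half their sum, which proves the theorem. ∎

**Proof of the lower bound in Theorem 3.** In the last construction, the best mixture has mean $m_*$. A mixture that fails to lie on the side of $\bar m$ containing $m_*$ loses at least $\beta^2/2$. The expected regret is therefore at least $T/(512v)$ for one of the two targets. ∎
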